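\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\title{How Many Books Does Screening Need?\\ Worst-Case Listing Bounds for Pickoff-Proof Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order book that commits before news arrives screens out informed traders by quoting outside the range over which the news can move each claim.
Zang, Andrade, and Nakajima show that, with three outcomes and a symmetric shock, one book per outcome prices every switch (long one outcome, short another) at a common premium over this no-pickoff floor.
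We ask how many books an arbitrary shock on $n$ outcomes requires, if the venue may list any claims, keeps every quote pickoff-proof, and wants the spread on every switch within a factor $D$ of its floor.
In the worst case over shocks, the answer is $\Theta((3-D)n^2+n^{3/2})$ for $1\le D\le3$ and $\Theta((5-D)n^{3/2}+n^{4/3})$ for $3\le D\le5$.
For every fixed $D$, its order is that of the extremal function in Erd\H{o}s's girth problem.
The lower bounds hold against all basket contracts, and matching them uniformly in $D$ requires baskets.
It follows that in some markets the best $m\le n^2/4$ books collect only a $\Theta(m/n^2)$ share of the screening rent.
A third leg is much more costly.
For bets with unit legs, $O(n)$ books keep all two-leg spreads within $O(\log n)$ of their floors, but under some shocks they leave a three-leg spread a factor $n^{\Omega(1)}$ too wide.
The exponent tends to the optimal $1/2$ as the number of legs grows.
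\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction market that runs on order books has to decide which claims receive a book.
The usual choice is one book per outcome.
Traders build every other bet from these legs and pay a spread on each.

Zang, Andrade, and Nakajima~\cite{zan} explain how wide those spreads must be.
Their maker commits before a public shock and quotes outside the band of possible posteriors, which keeps informed traders away.
She earns her rent from behavioral tail demand.
With three outcomes that demand is for \emph{switches}, and a switch price is the ask of one book less the bid of another, so the switch prices cannot be set independently~\cite[Lemma~4]{zan}.
Under their symmetric shock this restriction costs the traders nothing.
The bands of two legs add up exactly to the band of the switch, and competition among one book per outcome leaves a single premium on top~\cite[Theorem~1]{zan}.

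We study how far this conclusion extends beyond the symmetric shock.
In their model each book carries a posting cost and its own collateral, so the scarce resource is the number of books.
This raises three questions.
First, \emph{can a well-chosen list of about $n$ contracts always keep switches near their floors?}
Second, \emph{does it help to list baskets that no trader wants for their own sake?}
Third, \emph{do the answers survive when a bet has more than two legs?}

\paragraph{Contributions.}
We let the venue see the law of the shock and then list any claims it likes, subject to pickoff-proof quotes.
Traders replicate their bets exactly, at least cost.
A listing has \emph{distortion} $D$ if the spread on each bet is at most $D$ times the narrowest pickoff-proof spread on a book dedicated to that bet.
All bounds are worst-case over shocks.

First, we prove a lower bound against every listing.
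For a shock built from a graph without short cycles, one book can serve only a bounded number of the graph's switches, whatever its payoff (Lemma~\ref{lem:capacity}).
Any fixed distortion below $3$ then takes $\Omega(n^2)$ books, and no constant distortion is attainable with $O(n)$ books.
In the market of Corollary~\ref{cor:rent}, a budget of one book per outcome earns a $\Theta(1/n)$ share of the available rent.

Second, we construct basket listings that match the lower bound.
If only switches may be listed, the problem is that of graph spanners, and the number of books drops in jumps at $D=3,5,\dots$.
With baskets it falls linearly toward each of these values (Theorem~\ref{thm:frontier}).
The bounds agree up to absolute constants for all $D\le5$, and on every bounded range of $D$ if Erd\H{o}s's girth conjecture holds.

Third, with a linear number of books the worst-case distortion passes from at most logarithmic to polynomial between two and three unit legs.
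For $k$ legs it is at least $n^{1/2-O(1/\log k)}$, up to a factor depending on $k$, while $O(\sqrt n)$ is attainable for all claims at once (Theorem~\ref{thm:legs}).

The model is in \S\ref{sec:model}, switches are treated in \S\ref{sec:switch}, and longer bets in \S\ref{sec:legs}.
The appendix contains the proofs.

\subsection{A Three-Outcome Example}\label{sec:example}

Consider a match that ends in a home win, an away win, or a draw.
Suppose the coming news is mostly about the weather.
It moves the probability of a draw substantially and says little about which team is stronger.
The home--away switch then has a narrow band.
Both of its legs have wide bands, since both fall when the draw rises.
A trader who assembles the switch from pickoff-proof legs pays twice for protection against news to which she is not exposed.

Here the remedy is to list the switch itself.
With $n$ outcomes that remedy takes $\binom n2$ books, and our question is how many of them can be saved.

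\section{Background and Related Work}\label{sec:related}

The argument draws on three literatures.

\paragraph{Adverse Selection and Contract Design.}
The timing, the no-pickoff floor, and the focus on switches come from~\cite{zan}, which builds on Glosten and Milgrom~\cite{gm}.
That paper takes the listing as given.
Duffie and Jackson~\cite{dj} let an exchange choose its contracts to maximize volume.
Subrahmanyam~\cite{sub} and Gorton and Pennacchi~\cite{gp} show that baskets can reduce the losses of uninformed traders to informed ones.
We measure how much baskets can accomplish when many different bets must all be cheap.
Combinatorial market makers~\cite{hanson,parlay} price many bets jointly and accept a loss to informed flow.
They do not screen, so our bounds do not apply to them.

\paragraph{Spanners and Girth.}
The closest mathematical precedent is the theory of spanners~\cite{ps,addjs}.
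Every $n$-point metric is approximated within $2t-1$ by a graph with $O(n^{1+1/t})$ edges, and graphs of high girth give the lower bounds.
Counting arguments extend those lower bounds to arbitrary short descriptions of a metric~\cite{mat96,tz}.
Counting does not settle our problem, because $n$ baskets already have $n^2$ payoff entries and can encode the whole metric.
We use the same hard graphs with a duality argument.
Our construction uses the sampled hierarchies of Thorup and Zwick~\cite{tz}, and its pairing of clusters recalls Baswana and Sen~\cite{bs}.
The new step is to run two hierarchies at different rates and average the links between their clusters.

\paragraph{Approximation by Polytopes.}
A listing approximates a unit ball by a symmetric polytope with few vertices.
For switches the extreme case is the ball of a transportation cost space.
Dilworth, Kutzarova, and Ostrovskii~\cite{dko} and Medina and Tresch~\cite{mt} study its distance from $\ell_1^{n-1}$, which corresponds to exactly $n-1$ books, and logarithmic lower bounds are known there~\cite{dko}.
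We allow redundant books and optimal routing among them, which those bounds do not cover.
For unrestricted claims, $\sqrt n$ is the known order with linearly many vertices~\cite{cp,bss,gl,barvinok}.
We show that bets with a bounded number of legs almost attain it.
The proof adapts an estimate for kernels of expander matrices~\cite{bgiks} and iterates it across scales, as in work on Euclidean sections of $\ell_1$~\cite{glr,glw}.

\section{Market and Information Structure}\label{sec:model}

There are $n\ge3$ outcomes.
A \emph{claim} is a payoff vector $v\in\R^n$, the Arrow--Debreu claims $X_1,\dots,X_n$ are the unit vectors, and $\one$ is cash.
A \emph{switch} is a claim $X_x-X_y$ with $x\ne y$.

\subsection{Timing}

\noindent\emph{Date 0: listing and quoting.}
The venue lists claims $v_1,\dots,v_m$.
Book $l$ commits to a bid $B_l$ and an ask $A_l$, firm at any size.

\smallskip
\noindent\emph{Date 1: news and trade.}
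A shock moves the public belief to a random posterior $\mu$.
Informed traders act first, and tail demand follows.

\smallskip
\noindent\emph{Date 2: settlement.}
The outcome is realized and claims pay.

\smallskip
We identify the shock with the support $K$ of $\mu$, a compact subset of the probability simplex.
Every shock in our lower bounds has the form $K=p_0+\sigma\mathcal F$.
Here $p_0$ is the uniform prior, $\mathcal F=-\mathcal F$ is a finite set of zero-sum vectors drawn with equal probability, and $\sigma>0$ is small enough to keep $K$ in the simplex.
We call such a shock \emph{sign-symmetric}.

\subsection{Floors and Distortion}

A listing is \emph{pickoff-proof} if $B_l\le\ip{v_l}{\mu}\le A_l$ for all $l$ and all $\mu\in K$.
The executable price of a claim $\xi$ is
\[
S(\xi)=\inf\Big\{c+\sum_l\big(a_l^+A_l-a_l^-B_l\big):\ \xi=c\one+\sum_l a_lv_l\Big\},
\]
with $\inf\emptyset=\infty$.
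Its \emph{spread} is $S(\xi)+S(-\xi)$, and its \emph{floor} is
\[
w(\xi)=\max_{\mu\in K}\ip{\xi}{\mu}-\min_{\mu\in K}\ip{\xi}{\mu}.
\]
The floor is a seminorm that vanishes on cash.
In a pickoff-proof listing $S(\xi)\ge\ip{\xi}{\mu}$ for every $\mu\in K$, so the spread is at least the floor.
A book dedicated to $\xi$ attains it.

\begin{definition}[Distortion]
A pickoff-proof listing has distortion at most $D$ on a family of bets if $S(\xi)+S(-\xi)\le D\,w(\xi)$ for every $\xi$ in the family.
Let $m(n,D)$ be the least $m$ such that every shock on $n$ outcomes admits a pickoff-proof listing of at most $m$ books with distortion at most $D$ on switches.
\end{definition}

For the three-outcome shock of~\cite{zan}, legs have floor $\frac32\sigma$ and switches have floor $3\sigma$, so one book per outcome attains distortion $1$.

The quotes can be removed from the problem.
Define
\[
\cost(\xi)=\min\Big\{\sum_l|a_l|\,w(v_l):\ \xi-\sum_l a_lv_l\in\R\one\Big\},
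\]
which is infinite if $\xi$ cannot be replicated.
This function is subadditive and absolutely homogeneous.

\begin{lemma}[Replication cost]\label{lem:cost}
Quoting each listed claim at the endpoints of its band is pickoff-proof and gives $S(\xi)+S(-\xi)\le\cost(\xi)$.
If the shock is sign-symmetric, then all pickoff-proof quotes satisfy $S(\xi)\ge\ip{\xi}{p_0}+\frac12\cost(\xi)$, so the spread is at least $\cost(\xi)$.
\end{lemma}

See \S\ref{app:cost} for the proof.

\section{Switch Markets}\label{sec:switch}

\subsection{Binary Books}

The example of \S\ref{sec:example} already rules out books on yes/no questions, however many there are.

\begin{proposition}[Binary books have unbounded distortion]\label{prop:binary}
For every $n\ge3$ and every $D$, there is a shock with four realizations for which no pickoff-proof listing of $\{0,1\}$-valued claims has distortion at most $D$ on switches.
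\end{proposition}

See \S\ref{app:binary} for the proof.
From now on the listed claims are unrestricted.

\subsection{What One Book Can Serve}

Let $G$ be a connected graph on the outcomes.
Write $\xi_e=X_x-X_y$ for the switch on an edge $e=\{x,y\}$, in either orientation.
Let $\mathcal F_G$ be the vertex set of the polytope of zero-sum vectors that change by at most $1$ across each edge, and put $K_G=p_0+\sigma\mathcal F_G$.
Under $K_G$ the floor of $X_x-X_y$ is $2\sigma\operatorname{dist}_G(x,y)$.
The \emph{girth} of $G$ is the length of its shortest cycle.

\begin{lemma}[Capacity of a book]\label{lem:capacity}
Let $t\ge1$ be an integer, let $G$ have girth at least $2t+2$, and let $1\le D<2t+1$.
Under $K_G$, for any listing of $m$ claims, the number of edges $e$ with $\cost(\xi_e)\le2\sigma D$ is at most
\[
m\cdot\frac{2tD}{2t+1-D}.
\]
The same bound holds under a sign-symmetric shock with at most $n^{2r}$ realizations in which every edge has floor at most $2\sigma$, where $r=\lfloor 2tD/(2t+1-D)\rfloor+1$.
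\end{lemma}

A book can lower the cost of an edge below that of a detour only if it is unusually sensitive to news about that edge.
If it were sensitive to many edges, news about all of them together would move it outside its own band.
See \S\ref{app:capacity} for the proof.

The lemma limits the makers' rent.
Take $n$ even, $G$ the complete bipartite graph with $n/2$ outcomes on each side, and the shock $K_G$.
After the shock, and independently of it, one of the $n^2/4$ left-to-right switches $\xi$ becomes active, uniformly at random.
A mass $z$ of unit-demand traders values it at $\ip{\xi}{\mu}$ plus a private wedge.
Let $H(y)$ be the probability that the wedge is at least $y$.
Assume that $H(y)>0$ for some $y>0$ and that $H(y)=0$ for $y>2\theta\sigma$, where $0<\theta<1$.
The expected rent on a direction priced at $S$ is
\[
\Phi(S)=z\,\mathbb E\big[(S-\ip{\xi}{\mu})\,H(S-\ip{\xi}{\mu})\big].
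\]
By symmetry it is the same for all directions.
Its best pickoff-proof value is $\Phi^*=\sup_{S\ge\sigma}\Phi(S)$, which is positive.

\begin{corollary}[Screening rent with few books]\label{cor:rent}
In this market, for $m\le n^2/4$, the supremum of expected rent over pickoff-proof listings of $m$ claims lies between
\[
\frac{4m}{n^2}\,\Phi^*
\qquad\text{and}\qquad
\frac{12m}{(1-\theta)n^2}\,\Phi^* .
\]
\end{corollary}

For fixed $\theta$, no contract design does more than a constant factor better than listing $m$ of the switches and giving up the rest.
See \S\ref{app:rent} for the proof.

\subsection{Sharing a Book}

Lemma~\ref{lem:capacity} leaves room for a book to serve on the order of $s$ edges when $D$ is within $1/s$ of $2t+1$.
Baskets achieve this, for every shock.

\begin{proposition}[Basket listings]\label{prop:basket}
For all integers $t,s\ge1$ and every shock, there is a pickoff-proof listing with at most
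\[
\frac{t\,n^{1+1/t}}{s}+5t\,n^{1+1/(t+1)}
\]
books and distortion at most $2t+1-\frac1{2s}$ on switches.
Each listed claim is an average of at most $s$ switches.
\end{proposition}

The construction lists cheap switches from each outcome to a few nearby hubs.
The remaining switches it needs are sorted by the hubs near their two ends, and those with the same hubs are averaged $s$ at a time.
A trader buys the average and converts each component into her own switch through the hubs.
Each component costs her at most about $2t+1$ times her floor, and one of them costs at most about $2t-1$ times her floor.
See \S\ref{app:basket} for the proof.

\subsection{The Listing Frontier}

Let $\gamma_t(n)$ be the largest number of edges in an $n$-vertex graph of girth at least $2t+2$.
The Moore bound gives $\gamma_t(n)\le n^{1+1/t}+n$.
Erd\H{o}s's girth conjecture~\cite{erdos} asserts that $\gamma_t(n)=\Theta(n^{1+1/t})$ for each fixed $t$.
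It is known for $t=1,2,3,5$; see~\cite{benson,wenger}.

\begin{theorem}[Number of books against distortion]\label{thm:frontier}
Let $t\ge1$ be an integer, let $2t-1\le D\le2t+1$, and put $\eta=2t+1-D$.

\smallskip
\noindent(i) \emph{(Arbitrary claims.)}
\[
\frac{\eta\,\gamma_t(n)+\gamma_{t+1}(n)}{12t^2}
\ \le\ m(n,D)\ \le\
6t\big(\eta\,n^{1+1/t}+n^{1+1/(t+1)}\big).
\]

\noindent(ii) \emph{(Fixed distortion.)}
For fixed $D<2t+1$, we have $m(n,D)=\Theta(\gamma_t(n))$ with constants depending on $D$.
The lower bound holds for a shock with polynomially many equally likely realizations.

\smallskip
\noindent(iii) \emph{(Switches alone.)}
There is a shock for which every listing that consists of switches and has distortion below $2t+1$ needs at least $\gamma_t(n)/(2t)$ books.

\smallskip
\noindent(iv) \emph{(Linear budget.)}
For fixed $C\ge3$, the best distortion that $Cn$ books can guarantee for all shocks is $\Omega(\log n/\log\log n)$ and $O(\log n)$.
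\end{theorem}

The table lists consequences that need no conjecture.
In its first two rows the constants are absolute.

\begin{center}
\begin{tabular}{ll}
\toprule
Distortion & Books needed in the worst case\\
\midrule
$1\le D\le3$ & $\Theta\big((3-D)n^2+n^{3/2}\big)$\\
$3\le D\le5$ & $\Theta\big((5-D)n^{3/2}+n^{4/3}\big)$\\
fixed $5\le D<7$ & $\Theta(n^{4/3})$\\
fixed $9\le D<11$ & $\Theta(n^{6/5})$\\
\bottomrule
\end{tabular}
\end{center}

Parts (ii) and (iii) describe what baskets are worth.
The upper bound in (ii) uses only switches, so at a fixed distortion baskets save at most a constant factor in the worst case.
That constant grows without bound as $D$ approaches $3$ or $5$ from below.
At $D=3-n^{-1/2}$, baskets need $O(n^{3/2})$ books and switches need $\Omega(n^2)$.

Posting costs and segregated collateral are proportional to the number of books in~\cite{zan}, where that number is $n$.
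A venue that guarantees a fixed distortion below $3$ can therefore face bills larger by a factor of order $n$, and this order is the worst possible.
See \S\ref{app:frontier} for the proof.

\section{Three-Leg Extension}\label{sec:legs}

A \emph{$k$-leg bet} is a claim in $\{-1,0,1\}^n$ with at most $k$ nonzero entries.
A switch has two legs, and a bet that one of three named outcomes occurs has three.

\subsection{Redundancy Among Bets}

A venue can omit a bet only by rebuilding it from others.
The next lemma says that this is expensive if every linear relation among the bets is spread over many of them.

\begin{lemma}[Diffuse relations force many books]\label{lem:rank}
Let $\xi_1,\dots,\xi_N$ be claims that pay nothing in outcome $n$.
Suppose that $\|y\|_2\le\|y\|_1/T$ whenever $\sum_e y_e\xi_e=0$.
Then there is a sign-symmetric shock for which every pickoff-proof listing of at most $N/2$ claims has distortion at least $T/\sqrt2-1$ on these bets.
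\end{lemma}

For switches, relations come from cycles, and every graph with $2n$ edges has a cycle of length $O(\log n)$.
With three legs, all relations can be spread over polynomially many bets.

\begin{lemma}[Bets with diffuse relations]\label{lem:kernel}
Let $k\ge3$, $n\ge2k$, and $m\ge n$, and put
\begin{equation}\label{eq:beta}
\beta=\frac{\ln(4k/5-1)}{\ln(5k^2m/n)} .
\end{equation}
There are $N\ge2m$ indicators $\xi_e$ of $k$-element subsets of $\{1,\dots,n-1\}$, not necessarily distinct, such that $\|y\|_2\le k^{23/2}n^{-\beta}\|y\|_1$ whenever $\sum_ey_e\xi_e=0$.
\end{lemma}

See \S\ref{app:rank} and \S\ref{app:kernel} for the proofs.

\subsection{From Logarithmic to Polynomial Spreads}

\begin{theorem}[The cost of a third leg]\label{thm:legs}
\leavevmode

\noindent(i) \emph{(Two legs.)}
Every shock admits a pickoff-proof listing of $O(n)$ books with distortion $O(\log n)$ on two-leg bets.

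\smallskip
\noindent(ii) \emph{(Three or more legs.)}
Let $k\ge3$, $n\ge2k$, and $m\ge n$.
There is a shock for which every pickoff-proof listing of at most $m$ claims has distortion at least $k^{-12}n^\beta-1$ on $k$-leg bets, with $\beta$ as in~\eqref{eq:beta}.

\smallskip
\noindent(iii) \emph{(All claims.)}
Every shock admits a pickoff-proof listing of at most $4n$ books with distortion at most $3\sqrt n$ on all claims.
\end{theorem}

Part (ii) is the new statement.
Parts (i) and (iii) restate known approximation results~\cite{addjs,bss,gl,barvinok} for comparison.

With $m=Cn$ books and $k=3$, the exponent is $\beta=\ln(7/5)/\ln(45C)>0$.
For fixed $C$ and growing $k$, it is $\frac12-O(1/\log k)$, and by (iii) the limit $\frac12$ cannot be raised when $C\ge4$.
Solving (ii) for $m$ shows that distortion $D$ on three-leg bets requires $\Omega(n^{1+c/\log(2D)})$ books, for an absolute constant $c>0$.
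For switches, $O(n^{1+O(1/D)})$ books are enough.
See \S\ref{app:legs} for the proof.

\section{Conclusion and Open Directions}

One book per outcome suffices in~\cite{zan} because the shock there is symmetric.
For general shocks, no choice of $O(n)$ pickoff-proof contracts keeps all switches within a constant factor of their floors.
The number of books required is governed by girth, and a third leg makes the distortion of a linear listing polynomial.

Four questions remain.
(i) At a linear budget our bounds for switches differ by a factor $\log\log n$, and we have not closed that gap.
(ii) For three legs we have no upper bound that matches the exponent $\beta$.
In particular, we do not know whether $n^{1+\varepsilon}$ books always give constant distortion.
(iii) The hard shocks are adversarial and have many realizations, so news with a low-dimensional structure may need far fewer books.
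(iv) We require complete screening.
A maker who tolerates rare pickoffs faces a different floor, and our lower bounds do not cover her.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
\begin{proof}
At the endpoint quotes, $A_l-B_l=w(v_l)$.
If $a$ replicates $\xi$, then $-a$ replicates $-\xi$, and the two prices sum to $\sum_l|a_l|w(v_l)$.
This proves the first claim.

For a sign-symmetric shock the band of $v_l$ is centered at $\ip{v_l}{p_0}$.
Pickoff-proof quotes therefore satisfy $A_l\ge\ip{v_l}{p_0}+\frac12w(v_l)$ and $B_l\le\ip{v_l}{p_0}-\frac12w(v_l)$.
Any portfolio replicating $\xi$ then has price at least $\ip{\xi}{p_0}+\frac12\sum_l|a_l|w(v_l)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}\label{app:binary}
\begin{proof}
Put $\varphi=\one-nX_n$ and $\mathcal F=\{\pm\varphi\pm\varepsilon(X_1-X_2)\}$ with $\varepsilon>0$.
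If $v$ is a nonconstant $\{0,1\}$-valued claim, then $\ip v\varphi$ is a nonzero integer, so $w(v)\ge2\sigma$.
The switch $\xi=X_1-X_2$ is orthogonal to $\varphi$, so $w(\xi)=4\varepsilon\sigma$.

The payoffs of $\xi$ in outcomes $1$ and $2$ differ by $2$, and those of a binary claim differ by at most $1$.
A replication of $\xi$ thus puts total weight at least $2$ on nonconstant claims, and $\cost(\xi)\ge4\sigma$.
By Lemma~\ref{lem:cost} the distortion is at least $1/\varepsilon$.
Take $\varepsilon<1/D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:capacity}}\label{app:capacity}
\begin{proof}
\step{Step 1 (test vectors).}
For an edge $e=\{x,y\}$, let $h_e$ be the vector
\[
i\longmapsto\min\{\operatorname{dist}_{G-e}(x,i),\,2t+1\},
\]
shifted by a constant so that it sums to zero.
By the girth assumption it changes by exactly $2t+1$ across $e$.
It changes by at most $1$ across every other edge.

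Let $\mathcal F'$ consist of $0$ and all vectors
\[
\frac1{r+2t}\sum_{i=1}^r\pm h_{e_i},\qquad e_1,\dots,e_r\text{ distinct edges}.
\]
Across any edge the sum changes by at most $(2t+1)+(r-1)=r+2t$.
Hence $\mathcal F'$ lies in the convex hull of $\mathcal F_G$.
Also $\mathcal F'=-\mathcal F'$ and $|\mathcal F'|\le n^{2r}$.

Let $\mathcal F$ be either $\mathcal F_G$ or $\mathcal F'$, and write $\|v\|=\max_{f\in\mathcal F}\ip vf$.
For the shock $p_0+\sigma\mathcal F$ we have $w=2\sigma\|\cdot\|$ and $\|\xi_e\|\le1$.
In both cases $\|v\|\ge\ip vf$ for all $f\in\mathcal F'$.

\step{Step 2 (assigning edges to books).}
Suppose $\cost(\xi_e)\le2\sigma D$.
Then $\xi_e-\sum_la_lv_l\in\R\one$ for some $a$ with $\sum_l|a_l|\|v_l\|\le D$.
Pairing with the zero-sum vector $h_e$ gives $2t+1\le\sum_l|a_l||\ip{v_l}{h_e}|$.
So some $l$ satisfies
\[
\ip{v_l}{h_e}\ne0
\qquad\text{and}\qquad
|\ip{v_l}{h_e}|\ge\frac{2t+1}{D}\|v_l\|,
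\]
since otherwise the last sum would be strictly below $2t+1$.
Assign $e$ to such a book.

\step{Step 3 (no book receives $r$ edges).}
Suppose $e_1,\dots,e_r$ are assigned to book $l$.
Form $f\in\mathcal F'$ from them, choosing the signs so that every term pairs positively with $v_l$.
Then $\|v_l\|\ge\ip{v_l}f>0$ and
\[
\|v_l\|\ \ge\ \ip{v_l}{f}\ \ge\ \frac{r(2t+1)}{(r+2t)D}\,\|v_l\| .
\]
This gives $r(2t+1-D)\le2tD$, contrary to the definition of $r$.
Each book therefore receives at most $r-1\le2tD/(2t+1-D)$ edges.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rent}}\label{app:rent}
\begin{proof}
For an active switch, $\ip\xi\mu\le\sigma$, with equality in some realization.
This shows that $\Phi^*>0$, that every pickoff-proof price is at least $\sigma$, and that a direction earns rent only if $S(\xi)\le(1+2\theta)\sigma$.
Since $\ip\xi{p_0}=0$, Lemma~\ref{lem:cost} gives $\cost(\xi)\le2\sigma(1+2\theta)$ for every such direction.
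By Lemma~\ref{lem:capacity} with $t=1$ and $D=1+2\theta$, there are at most $m(1+2\theta)/(1-\theta)\le3m/(1-\theta)$ of them.
Each is active with probability $4/n^2$ and earns at most $\Phi^*$.

For the lower bound, list $m$ of the switches with ask $S\ge\sigma$ and bid $-S$.
A replication of a listed switch uses no cash and has total weight at least $1$, so its executable price is $S$.
The other directions earn nonnegative rent.
Take the supremum over $S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basket}}\label{app:basket}
\begin{proof}
By Lemma~\ref{lem:cost} it suffices to bound $\cost$.
The function $d(x,y)=w(X_x-X_y)$ is a pseudometric, and we call $d(x,y)$ the length of the pair.
Distances to the empty set are infinite.

\step{Step 1 (hierarchies, after~\cite{tz}).}
Let $\{1,\dots,n\}=U_0\supseteq U_1\supseteq\dots\supseteq U_t$.
If $U_i\neq\emptyset$, let the \emph{hub} $u_i(x)$ be a nearest point of $U_i$ to $x$, with $u_0(x)=x$.
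For $j<t$, define the \emph{bunch}
\[
N_j(x)=\{u\in U_j:\ d(x,u)<d(x,U_{j+1})\}.
\]
Call a pair $\{x,y\}$ of length $\delta$ \emph{deep} if $d(x,U_i)\le i\delta$ and $d(y,U_i)\le i\delta$ for all $i\le t$.

If a pair is not deep, let $j+1$ be the first index at which this condition fails, and name the endpoints so that $d(x,U_{j+1})>(j+1)\delta$.
Then
\begin{equation}\label{eq:shallow}
d(y,u_j(y))\le j\delta,\qquad d(x,u_j(y))\le(j+1)\delta,\qquad u_j(y)\in N_j(x).
\end{equation}
Hence, if the switches from each outcome to its hubs and to its bunch members are listed, every pair that is not deep has cost at most $(2j+1)\delta\le(2t-1)\delta$.

Suppose $U_{j+1}$ retains each point of $U_j$ independently with probability $p$.
The $i$th nearest point of $U_j$ to $x$ lies in $N_j(x)$ only if none of the first $i$ is retained.
Thus $\mathbb E|N_j(x)|\le\sum_{i\ge1}(1-p)^i\le1/p$.

\step{Step 2 (two sampling rates).}
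Put $g=n^{1/(t+1)}$ and $q=n^{1/t}$.
Draw a hierarchy $Z_0\supseteq\dots\supseteq Z_t$ with retention probability $1/g$, and denote its hubs by $z_i(x)$.
Independently, draw $U_0\supseteq\dots\supseteq U_{t-1}$ with retention probability $1/q$, and set $U_t=\emptyset$.
No pair is deep for $U$.
Every $U$-bunch has expected size at most $q$, including the last, because $\mathbb E|U_{t-1}|=q$.

List the switches from each outcome to its hubs in both hierarchies, and to the members of its $Z$-bunches.
Pairs that are not deep for $Z$ now have cost at most $2t-1$ times their length.
Call the remaining pairs \emph{hard}.

\step{Step 3 (classes and cells).}
For each hard pair fix an ordering $(x,y)$ and an index $j<t$ that satisfy~\eqref{eq:shallow} for $U$.
Its \emph{class} is $(j,x,u_j(y))$, and its \emph{cell} is $(j,z_{t-j}(x),u_j(y))$.
The class determines the cell.

Let $\xi=X_x-X_y$ and $\xi'=X_{x'}-X_{y'}$ be hard pairs in the cell $(j,z,u)$, with lengths $\delta$ and $\delta'$.
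Then
\[
\xi-\xi'=(X_x-X_z)-(X_{x'}-X_z)-(X_y-X_u)+(X_{y'}-X_u),
\]
and each bracket is listed or zero.
Hard pairs are deep for $Z$, so the first two brackets cost at most $(t-j)(\delta+\delta')$ together.
They cancel if $x=x'$.
The last two cost at most $j(\delta+\delta')$.
Therefore
\begin{equation}\label{eq:convert}
\cost(\xi-\xi')\le
\begin{cases}
t(\delta+\delta')&\text{within a cell},\\
(t-1)(\delta+\delta')&\text{within a class}.
\end{cases}
\end{equation}

\step{Step 4 (the baskets).}
Put $\lambda=1-\frac1{(2t+1)s}$.
In each nonempty class choose a shortest pair and call it the \emph{bridge} of the class.
In each nonempty cell list a shortest pair $\xi_0$, and let $\delta_0$ be its length.
Divide the bridges of the cell that have length below $\delta_0/\lambda$ into groups of size $s$, with at most one smaller group.
List the average of each group.

Consider a hard pair $\xi$ of length $\delta$ in this cell.
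If $\delta_0\le\lambda\delta$, then by~\eqref{eq:convert}
\[
\cost(\xi)\le\delta_0+t(\delta+\delta_0)
\le\Big(2t+1-\frac{t+1}{(2t+1)s}\Big)\delta
\le\Big(2t+1-\frac1{2s}\Big)\delta .
\]

Otherwise $\delta<\delta_0/\lambda$.
The bridge of its class is no longer than $\delta$, so it belongs to a group $\Gamma$, of some size $r\le s$.
The pair $\xi$ and all members of $\Gamma$ have length at most $\delta_0/\lambda\le\delta/\lambda$.
Write
\[
\xi=\frac1r\sum_{\xi'\in\Gamma}\xi'+\frac1r\sum_{\xi'\in\Gamma}(\xi-\xi').
\]
The first term is listed and has floor at most $\delta/\lambda$.
In the second, one $\xi'$ is in the class of $\xi$ and the others are in its cell.
By~\eqref{eq:convert},
\[
\cost(\xi)\le\frac\delta\lambda\Big(1+\frac{2t(r-1)+2(t-1)}r\Big)
\le\frac\delta\lambda\Big(2t+1-\frac2s\Big)
\le\Big(2t+1-\frac1s\Big)\delta .
\]
The last inequality holds because $\lambda(2t+1-\frac1s)\ge2t+1-\frac2s$.

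\step{Step 5 (counting books).}
There are at most $2tn$ hub switches, and at most $tng$ switches to $Z$-bunches in expectation.
By~\eqref{eq:shallow}, the expected number of nonempty classes is at most $tnq$.
By independence and $q\ge g$, the expected number of nonempty cells is at most
\[
\sum_{j=0}^{t-1}\mathbb E|Z_{t-j}|\;\mathbb E|U_j|=\sum_{j=0}^{t-1}n^2g^{-(t-j)}q^{-j}\le tn^2g^{-t}=tng .
\]
Step 4 lists at most two books per cell, plus one book for every $s$ bridges.
The expected total is at most $2tn+3tng+tnq/s\le5tng+tnq/s$.
The distortion bound holds for every draw, so some draw satisfies both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}
\begin{proof}
We use two known facts.
First, the greedy algorithm of~\cite{addjs} scans pairs by increasing length and adds a pair if its current graph distance exceeds $2t-1$ times its length.
The resulting graph approximates all distances within $2t-1$ and has no cycle of length at most $2t$.
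By the Moore bound it has at most $n^{1+1/t}+n$ edges.
It also has at most $2\gamma_t(n)$ edges, because some bipartite subgraph contains half of them and has girth at least $2t+2$.
Listing its edges as switches gives distortion at most $2t-1$.
Second, $\gamma_t(n)\ge\frac19n^{1+1/(2t)}$; see~\cite[\S15.3]{mat02}.

A graph attaining $\gamma_t(n)$ is connected, since an edge between two components creates no cycle.

\step{Part (i).}
Suppose $\eta>0$, and let $G$ attain $\gamma_t(n)$.
By Lemma~\ref{lem:cost}, distortion $D$ under $K_G$ forces $\cost(\xi_e)\le2\sigma D$ for every edge.
Lemma~\ref{lem:capacity} then gives
\[
m(n,D)\ge\frac{\eta\,\gamma_t(n)}{2tD}\ge\frac{\eta\,\gamma_t(n)}{6t^2}.
\]
This is trivially true when $\eta=0$.
The same argument with $t+1$ in place of $t$ gives
\[
m(n,D)\ge\frac{2t+3-D}{(2t+2)D}\,\gamma_{t+1}(n)\ge\frac{\gamma_{t+1}(n)}{(t+1)(2t+1)}\ge\frac{\gamma_{t+1}(n)}{6t^2}.
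\]
Averaging the two proves the lower bound.

For the upper bound, if $0<\eta\le\frac12$, apply Proposition~\ref{prop:basket} with $s=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$.
If $\eta=0$, apply it with $s=n$.
If $\eta>\frac12$, use the greedy graph, which has at most $2n^{1+1/t}\le4\eta\,n^{1+1/t}$ edges.

\step{Part (ii).}
The greedy graph gives $m(n,D)\le2\gamma_t(n)$.
The first lower bound in part (i) is $\Omega(\gamma_t(n))$ for fixed $D$.
Its proof applies equally to the second shock of Lemma~\ref{lem:capacity}, which has at most $n^{2r}$ realizations.

\step{Part (iii).}
Use $K_G$ with $G$ attaining $\gamma_t(n)$, and fix a shortest path in $G$ for each listed switch.
A replication of $\xi_e$ by switches is a unit flow between the ends of $e$, so a cheapest one follows a single path of listed switches.
If the distortion is below $2t+1$, the corresponding walk in $G$ has length at most $2t$.
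By the girth assumption it traverses $e$.
Thus every edge lies on the fixed path of a listed switch whose path has at most $2t$ edges, and $2tm\ge\gamma_t(n)$.

\step{Part (iv).}
The greedy graph with $t=\lceil\log_2n\rceil$ has at most $3n$ edges.
Conversely, suppose $m(n,D)\le Cn$, and choose $t$ with $2t-1\le D\le2t+1$.
Part (i) and the second known fact give $n^{1/(2t+2)}\le108\,Ct^2$.
Hence $t=\Omega(\log n/\log\log n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
\begin{proof}
\step{Step 1 (the shock).}
Subtracting cash, we may assume that every claim pays nothing in outcome $n$, and regard claims as vectors in $\R^{n-1}$.
Replications of the $\xi_e$ then use no cash.
Let $V$ be the span of the $\xi_e$, and let $P$ be the orthogonal projection onto $V$.
Let $\mathcal F$ be the vertex set of the bounded symmetric polytope
\[
\{f\in V:\ |\ip{\xi_e}f|\le1\text{ for all }e\},
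\]
with an $n$th coordinate appended so that each vector sums to zero.
For the shock $p_0+\sigma\mathcal F$, linear programming duality gives
\[
w(v)=2\sigma\min\Big\{\|\phi\|_1:\ \sum_e\phi_e\xi_e=Pv\Big\}.
\]
In particular $w(\xi_e)\le2\sigma$.

\step{Step 2 (a dimension count).}
Consider a listing of $m\le N/2$ claims with distortion at most $D$.
Let $\phi^l\in\R^N$ attain the minimum above for $v_l$, and let $W$ be the span of the $\phi^l$.
By Lemma~\ref{lem:cost}, each bet can be written as $\xi_e=\sum_la_lv_l$ with $\sum_l|a_l|\|\phi^l\|_1\le D$.
Applying $P$ gives $\xi_e=\sum_la_lPv_l$.

Let $\chi_e$ be the $e$th unit vector of $\R^N$.
Then $y=\chi_e-\sum_la_l\phi^l$ is a linear relation among the bets, and $\|y\|_1\le D+1$.
By hypothesis, the Euclidean distance from $\chi_e$ to $W$ is at most $(D+1)/T$.
The squares of these distances sum to the trace of the projection onto $W^\perp$, so
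\[
\frac N2\le N-\dim W=\sum_e\operatorname{dist}(\chi_e,W)^2\le N\Big(\frac{D+1}T\Big)^2 .
\]
Therefore $D\ge T/\sqrt2-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\begin{proof}
Put
\[
b=\Big\lfloor\frac{n-1}k\Big\rfloor,\quad
\Delta=\Big\lceil\frac{2m}b\Big\rceil,\quad
N=\Delta b,\quad
\Lambda=\frac{5k^2m}n,\quad
\rho=\frac{4k}5-1,\quad
s_0=\frac n{\Lambda^{10}}.
\]
Then $b\ge n/(2k)$, $N\ge2m$, $k\Delta\le\Lambda$, $\Lambda\ge45$, and $\Lambda^\beta=\rho$.

\step{Step 1 (an expanding family of sets).}
Take $k$ disjoint blocks of $b$ outcomes in $\{1,\dots,n-1\}$.
For each block, independently, map the $N$ bets onto its outcomes by a uniformly random $\Delta$-to-one map.
Each bet becomes a $k$-element set, and each outcome lies in at most $\Delta$ bets.
We claim that, with positive probability,
\begin{equation}\label{eq:expand}
\text{any $j\le s_0$ bets cover at least $(k-\tfrac54)j$ outcomes.}
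\end{equation}

Fix $1\le j\le s_0$ bets, and note that $j/b\le2k/\Lambda^{10}$.
Reveal their $kj$ outcomes one at a time.
Given the past, each repeats an earlier outcome with probability at most $j\Delta/(N-j)\le2j/b$.
Failure of~\eqref{eq:expand} requires $r=\lfloor5j/4\rfloor+1$ repeats.
Since $2ekj/b\le1$, this has probability at most
\[
\binom{kj}r\Big(\frac{2j}b\Big)^r\le\Big(\frac{2ekj}b\Big)^{r}\le\Big(\frac{2ekj}b\Big)^{5j/4}.
\]
There are at most $(e\Delta b/j)^j$ choices of the bets, and $e(2e)^{5/4}<23$.
The total failure probability for this $j$ is thus at most $\alpha^j$, where
\[
\alpha=23\,\Delta k^{5/4}(j/b)^{1/4},
\qquad
\alpha^4\le\frac{23^4(k\Delta)^4\cdot2k^2}{\Lambda^{10}}\le\frac{23^4}{45^5}<\frac1{81}.
\]
Since $\sum_{j\ge1}3^{-j}<1$, we can fix a family that satisfies~\eqref{eq:expand}.

\step{Step 2 (one scale).}
Let $\sum_ey_e\xi_e=0$.
Order the bets by decreasing $|y_e|$, and let $M(j)$ be the sum of the first $j$ values, with $M(j)=\|y\|_1$ for $j\ge N$.
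We show that
\begin{equation}\label{eq:scale}
M(j)\le\rho^{-1}M(jk\Delta)\qquad\text{whenever }jk\Delta\le s_0 .
\end{equation}

Let $I$ be the first $j$ bets, and let $J\supseteq I$ be the bets that share an outcome with a member of $I$.
Then $|J|\le jk\Delta$.
For $e\in J$, let $c_e$ count the outcomes of $e$ that occur in an earlier member of $J$.
By~\eqref{eq:expand}, the sum of $c_e$ over the first $i$ members of $J$ is at most $5i/4$.
Because $|y_e|$ is nonincreasing, summation by parts gives
\[
\sum_{e\in I}c_e|y_e|\le\tfrac54M(j),
\qquad
\sum_{e\in J}c_e|y_e|\le\tfrac54M(jk\Delta).
\]

Consider an outcome covered by $I$.
All bets that contain it lie in $J$, the first of them lies in $I$, and their coefficients sum to zero.
So $|y_e|$ for the first is at most the sum of $|y_e|$ over the others.
Summing over these outcomes,
\[
\sum_{e\in I}(k-c_e)|y_e|\le\sum_{e\in J}c_e|y_e| .
\]
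Hence $(k-\frac54)M(j)\le\frac54M(jk\Delta)$, which is~\eqref{eq:scale}.

\step{Step 3 (all scales).}
For $j\le s_0$ we may apply~\eqref{eq:scale} $\lfloor\log_\Lambda(s_0/j)\rfloor$ times, because $k\Delta\le\Lambda$.
This gives
\[
M(j)\le\rho\,(j/s_0)^\beta\|y\|_1=\rho^{11}(j/n)^\beta\|y\|_1 .
\]
For $j>s_0$ the same inequality is trivial.
The $j$th largest $|y_e|$ is at most $M(j)/j$, so
\[
\|y\|_2^2\le\rho^{22}n^{-2\beta}\|y\|_1^2\sum_{j\ge1}j^{2\beta-2}.
\]
Finally, $\Lambda/\rho^2\ge125/16>e^2$.
Thus $\beta<\frac12$, and
\[
\sum_{j\ge1}j^{2\beta-2}\le1+\frac1{1-2\beta}=2+\frac{2\ln\rho}{\ln(\Lambda/\rho^2)}\le2+\ln\rho\le k .
\]
Since $\rho\le k$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:legs}}\label{app:legs}
\begin{proof}
\step{Part (i).}
Every two-leg bet is a difference of two of the $2n+1$ claims $0,\pm X_1,\dots,\pm X_n$.
Give these claims the pseudometric $w(v-v')$, and take the greedy graph of \S\ref{app:frontier} with $t=\lceil\log_2(2n+1)\rceil$.
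List the differences along its $O(n)$ edges.

\step{Part (ii).}
Apply Lemma~\ref{lem:rank} to the bets of Lemma~\ref{lem:kernel}, with $T=k^{-23/2}n^\beta$.
Since $k\ge2$, we have $T/\sqrt2\ge k^{-12}n^\beta$.

\step{Part (iii).}
Let $r\le n-1$ be the dimension of the quotient of $\R^n$ by $\{v:w(v)=0\}$.
List $n-1-r$ claims that span this null space together with cash.
They have zero floor, so it remains to work in the quotient, where $w$ is a norm.

By John's theorem~\cite{john}, there is a Euclidean norm $|\cdot|\le w$ for which the identity is a nonnegative combination of operators $u_iu_i^{\top}$ with $|u_i|=w(u_i)=1$.
By the theorem of Batson, Spielman, and Srivastava~\cite{bss}, there are weights $c_i\ge0$, at most $4r$ of them nonzero, such that $Q=\sum_ic_iu_iu_i^\top$ has all its eigenvalues in $[1,9]$.
List the $u_i$ with nonzero weight.
Every $\xi$ equals $\sum_ic_i\ip{u_i}{Q^{-1}\xi}u_i$, and $\sum_ic_i=\operatorname{tr}Q\le9r$.
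By the Cauchy--Schwarz inequality,
\[
\cost(\xi)\le\Big(\sum_ic_i\Big)^{1/2}\ip{\xi}{Q^{-1}\xi}^{1/2}\le3\sqrt r\,|\xi|\le3\sqrt n\,w(\xi).\qedhere
\]
\end{proof}

\end{document}
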